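# The Inertia Lost by a Splitting Method Without Prior Constants in Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cholamjiak, Hieu and Muu equipped a forward-backward-forward method having two inertial parameters $\alpha_1,\alpha_2$ with a self-adaptive stepsize of tolerance $\mu$. Their convergence condition forces $\alpha_1+\alpha_2<1/5$. We study how far it can be relaxed for convex composite minimization. For fixed $\alpha_2\in[0,1/2]$, the margin $1-\alpha_1-\alpha_2$ needed for convergence on all such problems has exact order $\mu^2$ as $\mu\to0$. For $\alpha_2=1/2$ it is asymptotic to $\mu^2/4$. The lower bounds come from periodic orbits in $\mathbb R^5$, on smooth strongly convex functions and on consistent split feasibility problems. For $\alpha_2<1/2$, no margin is needed if the Lipschitz constant $L$ is known and a fixed small multiple of $1/L$ is used as stepsize. For $\alpha_2=0$, the self-adaptive rule needs no margin when the smooth term is quadratic.

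**Keywords** Inertial splitting method · Self-adaptive stepsize · Convex minimization · Periodic orbit

**Mathematics Subject Classification** 65K15 · 90C25

## 1 Introduction

Tseng's method [12] finds a zero of the sum of two monotone operators on a real Hilbert space $\mathcal H$. We apply it to the problem

$$\min_{x\in\mathcal H}F(x):=f(x)+g(x),\tag{OP}$$

where $f,g$ are convex and $\nabla f$ is $L$-Lipschitz continuous. With the two inertial terms of Boţ and Csetnek [5], it reads

$$\begin{cases}p_n=\operatorname{prox}_{\lambda_ng}\big(x_n-\lambda_n\nabla f(x_n)+\alpha_1(x_n-x_{n-1})\big),\\ x_{n+1}=p_n+\lambda_n(\nabla f(x_n)-\nabla f(p_n))+\alpha_2(x_n-x_{n-1}).\end{cases}\tag{1.1}$$

Cholamjiak, Hieu and Muu [7] gave two ways to run (1.1) without knowing $L$. Fix $\mu\in(0,1)$. Their linesearch accepts the first of $\gamma,\gamma l,\gamma l^2,\dots$, where $\gamma>0$ and $0<l<1$, for which

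$$\lambda_n\|\nabla f(x_n)-\nabla f(p_n)\|\le\mu\|x_n-p_n\|.\tag{1.2}$$

Their self-adaptive rule takes $\lambda_0>0$ and a summable sequence $\kappa_n\ge0$, and sets

$$\lambda_{n+1}=\min\Big\{\lambda_n+\kappa_n,\ \frac{\mu\|x_n-p_n\|}{\|\nabla f(x_n)-\nabla f(p_n)\|}\Big\},\tag{1.3}$$

where division by zero gives $+\infty$. They prove weak convergence for monotone inclusions, and hence for (OP), under their Condition B:

$$\frac{(1-\alpha_1-\alpha_2-2\mu^2)(1-2\alpha_2^2)}{2(1+\mu)^2}>2(\alpha_1+\alpha_2+\alpha_2^2).$$

This requires $\alpha_1+\alpha_2<1/5$. Larger ranges are known for related methods for monotone and nonexpansive operators [2,3,8], and the proximal method with constant stepsize tolerates any inertia below $1$ on convex functions [1]. An energy analysis of (1.1) with $\alpha_2=0$, for nonconvex problems and under conditions involving $L$, is given in [6].

One might expect (1.3) to be as safe as the stepsize $\mu/L$ that it replaces. We show that it is not. Let $\alpha_1,\alpha_2\ge0$ and $\alpha_1+\alpha_2<1$. Call $(\alpha_1,\alpha_2,\mu)$ *admissible* if (1.1) with (1.3) converges weakly to a solution for every solvable problem (OP) and all $x_{-1},x_0,\lambda_0,\{\kappa_n\}$. Define the required margin by

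$$\delta^*(\alpha_2,\mu)=\sup\{1-\alpha_1-\alpha_2:\ (\alpha_1,\alpha_2,\mu)\text{ is not admissible}\}.$$

Our main result is that, for $0\le\alpha_2\le1/2$, this margin is positive for every $\mu\in(0,1)$, and

$$\frac{(1-\alpha_2)^2}{2}\le\liminf_{\mu\to0}\frac{\delta^*(\alpha_2,\mu)}{\mu^2}\le\limsup_{\mu\to0}\frac{\delta^*(\alpha_2,\mu)}{\mu^2}\le\frac{2(1-\alpha_2)^2}{1+2\alpha_2}.\tag{1.4}$$

For $\alpha_2=0$ the upper bound improves to $1$. For $\alpha_2=1/2$ the limit exists and equals $1/4$. We do not determine the exact constant for $\alpha_2<1/2$. In contrast, the constant stepsize $\mu/L$ allows every $\alpha_1<1-\alpha_2$ when $\alpha_2<1/2$ and $\mu$ is small. If $\alpha_2=0$, then $\mu\le1/2$ is enough. The counterexamples also apply to the linesearch, for which we claim no matching convergence result.

The closest lower bounds that we know concern momentum methods with a fixed stepsize. Goujaud, Taylor and Dieuleveut [9] constructed heavy-ball cycles on regular polygons. Pasechnyuk-Vilensky and Takáč [10,11] paired periodic obstructions with a lag-one frequency criterion, in the tradition of [13]. We borrow both the polygons and the frequency argument. What is new is the way the stepsize test is defeated. A slow rotation in one plane makes $\|x_n-p_n\|$ large. This hides from (1.2) and (1.3) a rapid change of the gradient in a second plane, which in turn sustains the rotation.

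Section 2 collects the basic estimates. Section 3 proves the convergence results and Sect. 4 constructs the cycles. Section 5 treats split feasibility and regularized least squares, and Sect. 6 gives a numerical instance.

## 2 Preliminaries

**Assumption A**

A1. $g:\mathcal H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous.

A2. $f:\mathcal H\to\mathbb R$ is convex with an $L$-Lipschitz continuous gradient, $L>0$.

A3. $F=f+g$ has a minimizer.

This assumption is in force throughout. We write

$$a=\alpha_1\ge0,\quad b=\alpha_2\ge0,\quad\alpha=a+b,\quad\delta=1-\alpha>0,\quad\beta=1-b,$$

$$d_n=x_n-x_{n-1},\qquad q_n=p_n-x_n,\qquad e_n=\lambda_n(\nabla f(x_n)-\nabla f(p_n)).$$

Then (1.1) gives

$$p_n=x_{n+1}-bd_n-e_n,\qquad u_n:=\alpha d_n-d_{n+1}\in\lambda_n\big(\nabla f(p_n)+\partial g(p_n)\big).\tag{2.1}$$

Under (1.3) we have $\lambda_n\ge\min\{\lambda_0,\mu/L\}$ and $\lambda_{n+1}\le\lambda_n+\kappa_n$. Thus $\lambda_n$ has a positive limit. Since $\|e_n\|\le\mu(\lambda_n/\lambda_{n+1})\|q_n\|$, each $\mu'\in(\mu,1)$ satisfies

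$$\|e_n\|\le\mu'\|q_n\|,\qquad(1-\mu')\|q_n\|\le\|d_{n+1}-bd_n\|\qquad\text{for all large }n.\tag{2.2}$$

A constant stepsize $\lambda_0\le\mu/L$ is a special case of (1.3), with $\kappa_n\equiv0$.

Set $B(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. By [4, Theorem 18.15],

$$\|\nabla f(y)-\nabla f(x)\|^2\le2L\,B(y,x).\tag{2.3}$$

**Lemma 2.1** [2] *If $\varphi_n,\varepsilon_n\ge0$, $\sum\varepsilon_n<\infty$, $0\le\alpha<1$ and $\varphi_{n+1}-\varphi_n\le\alpha(\varphi_n-\varphi_{n-1})+\varepsilon_n$, then $\varphi_n$ has a finite limit.*

**Lemma 2.2** *For $n\ge1$, put $\Delta_n=\lambda_n(F(p_n)-F(p_{n-1}))$ and $B_n=\lambda_nB(p_{n-1},p_n)\ge0$. Then*

$$\Delta_n\le\langle u_n,p_n-p_{n-1}\rangle-B_n.\tag{2.4}$$

*If $b=0$, then also*

$$B_n\ge\frac{\|e_n\|^2}{2\lambda_nL}-\langle e_n,e_{n-1}\rangle.\tag{2.5}$$

*Proof* Relation (2.4) follows from (2.1) and the subgradient inequality for $g$. Next,

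$$B(p_{n-1},p_n)=B(p_{n-1},x_n)+B(x_n,p_n)-\langle\nabla f(x_n)-\nabla f(p_n),x_n-p_{n-1}\rangle.$$

For $b=0$ we have $x_n-p_{n-1}=e_{n-1}$, so (2.3) gives (2.5). □

**Lemma 2.3** *Let the stepsizes follow (1.3). Suppose that there are $n_0$, $c_0$ and $c_1>0$ such that*

$$\sum_{n=n_0+1}^N\Delta_n\le c_0-c_1\sum_{n=n_0+1}^N\|d_n\|^2\qquad\text{for all }N>n_0.$$

*Then $\{x_n\}$ converges weakly to a minimizer of $F$.*

*Proof* Put $G_n=F(p_n)-\min F\ge0$. Summation by parts gives

$$\lambda_NG_N+c_1\sum_{n=n_0+1}^N\|d_n\|^2\le c_0+\lambda_{n_0}G_{n_0}+\sum_{n=n_0}^{N-1}\kappa_nG_n.$$

By the discrete Gronwall inequality, $\{G_n\}$ is bounded. Hence $\{d_n\}$ is square summable, and so are $\{u_n\}$ and $\{q_n\}$ by (2.1) and (2.2).

Let $x^*$ be a minimizer and $\varphi_n=\|x_n-x^*\|^2$. Since $\langle u_n,p_n-x^*\rangle\ge0$,

$$\begin{aligned}\varphi_{n+1}-\varphi_n-\alpha(\varphi_n-\varphi_{n-1})&=\|d_{n+1}\|^2+\alpha\|d_n\|^2-2\langle u_n,x_n-x^*\rangle\\&\le\|d_{n+1}\|^2+\alpha\|d_n\|^2+2\|u_n\|\|q_n\|.\end{aligned}$$

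By Lemma 2.1, $\varphi_n$ converges. Moreover, $q_n\to0$ and the subgradients $u_n/\lambda_n\in\partial F(p_n)$ tend to zero. So every weak cluster point of $\{x_n\}$ minimizes $F$, and Opial's lemma [4] completes the proof. □

## 3 Convergence with Inertia Close to One

We begin with the case of a single inertial term.

**Theorem 3.1** *The triple $(\alpha_1,0,\mu)$ is admissible if*

$$1-\alpha_1>\frac{\mu^2}{1-\sqrt2\,\mu+\mu^2}.\tag{3.1}$$

*Proof* Here $d_{n+1}=q_n+e_n$ and $p_n-p_{n-1}=q_n+e_{n-1}$. Let $t\in(0,1]$. By (2.5), $B_n\ge(1-t)B_n\ge-(1-t)\langle e_n,e_{n-1}\rangle$. Expanding (2.4), we obtain

$$\begin{aligned}\Delta_n\le{}&-\|q_n\|^2+a\langle q_n,q_{n-1}\rangle-\delta\langle q_n,e_n+e_{n-1}\rangle-t\langle e_n,e_{n-1}\rangle\\&-a\langle q_n,e_n\rangle+a\langle q_{n-1},e_{n-1}\rangle+a\|e_{n-1}\|^2.\end{aligned}$$

We use $2\langle q_n,q_{n-1}\rangle\le\|q_n\|^2+\|q_{n-1}\|^2$ and

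$$-\delta\langle q_n,e_n+e_{n-1}\rangle\le\frac{\delta^2}{2t}\|q_n\|^2+\frac t2\|e_n+e_{n-1}\|^2.$$

With $V_n=\frac a2\|q_n+e_n\|^2+\frac{a+t}2\|e_n\|^2\ge0$, this yields

$$\Delta_n\le V_{n-1}-V_n-\Big(\delta-\frac{\delta^2}{2t}\Big)\|q_n\|^2+(a+t)\|e_n\|^2.$$

In view of (2.2), which also gives $\|d_{n+1}\|\le2\|q_n\|$, Lemma 2.3 applies as soon as

$$\delta-\frac{\delta^2}{2t}-(a+t)\mu^2>0.$$

If $\delta\le\sqrt2\mu$, take $t=\delta/(\sqrt2\mu)$. The left side is then $\delta(1-\sqrt2\mu+\mu^2)-\mu^2$, which is positive by (3.1). Otherwise take $t=1$. The left side is then $(2-\delta)(\delta/2-\mu^2)$, which is positive because $\delta\ge\delta^2>2\mu^2$. □

For two inertial terms we pass to the frequency domain. Given $N>n_0$, define a square-summable sequence on $\mathbb Z$ by

$$\tilde d_n=0\ \ (n<n_0),\qquad\tilde d_n=d_n\ \ (n_0\le n\le N+1),\qquad\tilde d_{n+1}=\alpha\tilde d_n\ \ (n>N).$$

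For a polynomial $\Phi$ in $s=1-\cos\omega\in[0,2]$, set

$$\mathcal Q_N[\Phi]=\frac1{2\pi}\int_0^{2\pi}\Phi(s)\Big\|\sum_n\tilde d_ne^{in\omega}\Big\|^2d\omega,$$

with the norm of the complexification of $\mathcal H$. By Parseval's identity, for real $c$,

$$\mathcal Q_N[(1-c)^2+2cs]=\sum_n\|\tilde d_{n+1}-c\tilde d_n\|^2.\tag{3.2}$$

We also need the polynomial

$$\begin{aligned}R(s)&=\operatorname{Re}\big[(1-\alpha e^{-i\omega})(1-be^{i\omega}+be^{2i\omega})\big]\\&=(1-2b)s+2bs^2+\delta\big(1-(1+b)s\big).\end{aligned}$$

For $b\le1/2$ and $s\in[0,2]$, it satisfies

$$R(s)=\alpha\big((1-2b)s+2bs^2\big)+\delta(1-3bs+2bs^2)\ge\alpha(1-2b)s+\tfrac7{16}\delta.\tag{3.3}$$

**Lemma 3.2** *There is $c_0$, independent of $N$, such that for every $\eta>0$,*

$$\sum_{n=n_0+1}^N(\Delta_n+B_n)\le c_0-\mathcal Q_N\Big[R(s)-\frac{s(\delta^2+2\alpha s)}{2\eta}\Big]+\eta\sum_{n=n_0}^N\|e_n\|^2.$$

*Proof* Let $\tilde e_n=e_n$ for $n_0\le n\le N$ and $\tilde e_n=0$ otherwise. Put $\tilde u_n=\alpha\tilde d_n-\tilde d_{n+1}$ and consider

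$$\sum_{n\in\mathbb Z}\langle\tilde u_n,\ \tilde d_{n+1}-b\tilde d_n+b\tilde d_{n-1}-\tilde e_n+\tilde e_{n-1}\rangle.$$

By (2.1), the terms with $n_0<n\le N$ equal $\langle u_n,p_n-p_{n-1}\rangle$. The terms with $n=n_0-1$ and $n=n_0$ do not depend on $N$, and all others vanish. By Parseval's identity and summation by parts, the whole sum equals

$$-\mathcal Q_N[R]+\sum_n\langle\tilde u_{n+1}-\tilde u_n,\tilde e_n\rangle.$$

Bound each inner product by $\frac1{4\eta}\|\tilde u_{n+1}-\tilde u_n\|^2+\eta\|\tilde e_n\|^2$. Since $\sum_n\|\tilde u_{n+1}-\tilde u_n\|^2=\mathcal Q_N[2s(\delta^2+2\alpha s)]$, the claim follows from (2.4). □

**Theorem 3.3** *Let $0\le\alpha_2\le1/2$ and $c>2(1-\alpha_2)^2/(1+2\alpha_2)$. There is $\mu_0>0$ such that $(\alpha_1,\alpha_2,\mu)$ is admissible whenever $\mu\le\mu_0$ and $1-\alpha_1-\alpha_2\ge c\mu^2$.*

*Proof* Assume $\mu<1/2$ and put $\nu=\mu/(1-2\mu)$. By (2.2) with $\mu'=\mu/(1-\mu)$, we can choose $n_0$ so that $\|e_n\|\le\nu\|d_{n+1}-bd_n\|$ for $n\ge n_0$. By (3.2) and Lemmas 3.2 and 2.3, it suffices to find $\eta>0$ such that

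$$\Phi(s):=R(s)-\frac{s(\delta^2+2\alpha s)}{2\eta}-\eta\nu^2(\beta^2+2bs)>0\qquad\text{on }[0,2].$$

Choose $2/(1+2b)<\eta<c/\beta^2$. Then $\eta>1$ and $\varepsilon:=\frac12+b-\frac1\eta>0$. Using $s\ge s^2/2$, we find

$$\begin{aligned}\Phi(s)&\ge\delta-\eta\nu^2\beta^2-(2\delta+\eta\nu^2)s+\varepsilon s^2\\&\ge\delta-\eta\nu^2\beta^2-\frac{(2\delta+\eta\nu^2)^2}{4\varepsilon}.\end{aligned}$$

If $c\mu^2\le\delta$ and $\delta\to0$, the last expression is at least $\delta(1-\eta\beta^2/c-o(1))$. Thus there is $\delta_0>0$ such that $\Phi>0$ whenever $c\mu^2\le\delta\le\delta_0$.

For $\delta\ge\delta_0$, relation (3.3) gives $R\ge7\delta_0/16$. In this range we first take $\eta$ large and then $\mu_0$ small, both depending only on $\delta_0$. □

When $L$ is known, the stepsize can be fixed independently of $\alpha_1$ and no margin is needed.

**Theorem 3.4** *For each $\alpha_2\in[0,1/2)$ there is $\ell(\alpha_2)>0$ such that (1.1), with any constant stepsize $0<\lambda\le\ell(\alpha_2)/L$, converges weakly to a minimizer for every $\alpha_1\in[0,1-\alpha_2)$. One can take $\ell(0)=1/2$.*

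*Proof* First let $b=0$. Since $u_n+d_{n+1}=ad_n$,

$$\langle u_n,p_n-p_{n-1}\rangle=\tfrac12\big(a^2\|d_n\|^2-\|d_{n+1}\|^2\big)-\tfrac12\|u_n\|^2-\langle u_n,e_n-e_{n-1}\rangle.\tag{3.4}$$

The last two terms sum to at most $\frac12\|e_n-e_{n-1}\|^2$. For $\lambda L\le1/2$, Lemma 2.2 therefore gives

$$\Delta_n\le\tfrac12\big(a^2\|d_n\|^2-\|d_{n+1}\|^2\big)+\tfrac12\big(\|e_{n-1}\|^2-\|e_n\|^2\big),$$

and Lemma 2.3 applies.

Now let $0<b<1/2$. Put $c_b=\min\{1-2b,3/32\}$ and $\ell=c_b^2/128$. The point $y_n=\beta p_{n-1}+bp_n$ satisfies $\lambda B(y_n,p_n)\le B_n$ by convexity, and

$$x_n-y_n=-b(d_{n+1}-d_n)-b\beta(d_n-d_{n-1})+be_n+\beta e_{n-1}.$$

By (2.3), $\|e_n\|\le\sqrt{2\ell B_n}+\ell\|x_n-y_n\|$. Hence

$$\|e_n\|^2\le4\ell B_n+8\ell^2\big(\|d_{n+1}-d_n\|^2+\|d_n-d_{n-1}\|^2+\|e_n\|^2+\|e_{n-1}\|^2\big).$$

Summing, and using $\ell\le1/6$ and (3.2), we get a constant $c_0'$ independent of $N$ with

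$$\sum_{n=n_0}^N\|e_n\|^2\le c_0'+8\ell\sum_{n=n_0+1}^NB_n+8\ell\,\mathcal Q_N[2s].$$

Insert this in Lemma 3.2 with $\eta=4/c_b$. The terms $B_n$ are absorbed, because $8\ell\eta\le1$. Relation (3.3) gives $R\ge c_bs+\delta/4$, and $\delta^2+2\alpha s\le4$. So the polynomial left inside $\mathcal Q_N$ is at least

$$c_bs+\frac\delta4-\frac{2s}\eta-16\ell\eta s=\frac\delta4.$$

Lemma 2.3 again applies. □

## 4 Periodic Orbits Without Prior Constants

Identify $\mathbb R^4$ with $\mathbb C^2$, using the real part of the Hermitian product. Let $K\ge8$ be a multiple of $4$, and put $\theta=2\pi/K$ and $z=e^{i\theta}$. For $\varrho,\sigma\ge0$, we now *prescribe* the $K$-periodic sequences

$$x_n=(z^n,\ \varrho\,i^n),\qquad e_n=(\sigma\theta^2z^n,\ \varrho(i-1)i^n).\tag{4.1}$$

As in (2.1), define

$$d_n=x_n-x_{n-1},\quad p_n=x_{n+1}-bd_n-e_n,\quad u_n=\alpha d_n-d_{n+1},\quad w_n=u_n+e_n.$$

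Then

$$p_n=x_n-w_n+ad_n,\qquad x_{n+1}=p_n+w_n-u_n+bd_n.\tag{4.2}$$

We want $w_n$ and $u_n$ to be the scaled gradients at $x_n$ and $p_n$. This depends on four functions of $k\in\mathbb Z/K\mathbb Z$:

$$\begin{aligned}S_{xx}(k)&=\langle w_0,x_0-x_{-k}\rangle,&S_{xp}(k)&=\langle w_0,x_0-p_{-k}\rangle,\\S_{px}(k)&=\langle u_0,p_0-x_{-k}\rangle,&S_{pp}(k)&=\langle u_0,p_0-p_{-k}\rangle.\end{aligned}$$

**Condition C**

C1. $S_{xx}(k)>0$ and $S_{pp}(k)>0$ for $k\ne0$.

C2. $\min S_{xp}+\min S_{px}\ge0$.

C3. $\|e_0\|<\mu\|x_0-p_0\|$.

If $\sigma=0$, then $S_{xp}(0)+S_{px}(0)=\langle e_0,x_0-p_0\rangle=0$, because the second coordinate of $x_0-p_0$ is $b\varrho(1+i)$. Consequently,

$$\text{for }\sigma=0,\text{ C1 and C2 hold if }k=0\text{ is the unique minimizer of all four functions.}\tag{4.3}$$

**Lemma 4.1** *Suppose that Condition C holds, and let $\lambda_0=\gamma>0$ be arbitrary.*

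(i) *There is a strongly convex $f\in C^\infty(\mathbb R^5)$ with Lipschitz continuous gradient such that (1.1), with $g=0$, has a nonconstant $K$-periodic orbit. This holds for the linesearch and for (1.3) with any $\{\kappa_n\}$.*

(ii) *For the linesearch, and for (1.3) with $\kappa_n\equiv0$, one can choose $f$ so that the orbit attracts a nonempty open set of starting pairs.*

*Proof* By C3 and $\mu<1$, there is $\tau>0$ with

$$\|e_0\|^2+\tau^2=\mu^2(\|x_0-p_0\|^2+\tau^2).\tag{4.4}$$

By C2 we can choose $\phi$ with $-\min S_{px}<\phi<\min S_{xp}+\tau^2$. Let $(y_j,v_j,\phi_j)$ run through the $2K$ triples

$$\big((x_n,\tau),(w_n,\tau),\phi\big),\qquad\big((p_n,0),(u_n,0),0\big).$$

The shift $n\mapsto n+1$ acts on these points and vectors by a linear isometry. Hence C1 and the choice of $\phi$ say exactly that

$$\phi_m>\phi_j+\langle v_j,y_m-y_j\rangle\qquad(m\ne j).\tag{4.5}$$

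For small $\varepsilon\in(0,1)$, consider

$$y\mapsto\max_j\Big\{\phi_j+\langle v_j,y-y_j\rangle+\frac\varepsilon2\|y-y_j\|^2\Big\}.$$

This is $\frac\varepsilon2\|y\|^2$ plus a convex piecewise affine function. By (4.5), only the $j$th term is active near $y_j$. Let $\lambda_0f$ be its convolution with a nonnegative even mollifier of small support. Then $f$ is smooth and strongly convex with bounded Hessian, and

$$\lambda_0\nabla f(y)=v_j+\varepsilon(y-y_j)\qquad\text{near }y_j.\tag{4.6}$$

By (4.2), the points $(x_n,\tau)$ and $(p_n,0)$ satisfy (1.1) with stepsize $\lambda_0$. By (4.4), the test (1.2) holds with equality at every step. So the linesearch accepts its first trial, and (1.3) returns $\lambda_{n+1}=\min\{\lambda_0+\kappa_n,\lambda_0\}=\lambda_0$. This proves (i).

For (ii), repeat the construction with a smaller $\tau>0$. Now (1.2) is strict, so both rules keep the stepsize $\lambda_0$ near the orbit. By (4.6), a small deviation $\xi_n$ from the orbit obeys

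$$\xi_{n+1}=(1-\varepsilon+\varepsilon^2)\xi_n+(\alpha-a\varepsilon)(\xi_n-\xi_{n-1}).$$

Since $0<1-\varepsilon+\varepsilon^2<1$ and $0\le\alpha-a\varepsilon<1$, both characteristic roots lie in the open unit disc. Sufficiently small deviations therefore stay small and tend to zero. □

For one inertial term, Condition C can be verified in closed form.

**Theorem 4.2** *Let $\alpha_2=0$, $\alpha_1<1$ and $\mu\in(0,1)$. Suppose that, for some multiple $K\ge8$ of $4$,*

$$\alpha_1>\cos\frac{2\pi}K\qquad\text{and}\qquad\alpha_1\Big(\mu^2+\cos\frac{2\pi}K\Big)>1.\tag{4.7}$$

*Then Condition C holds for suitable $\varrho,\sigma$, and so do the conclusions of Lemma 4.1.*

*Proof* Take $\sigma=0$, so that $p_n=(z^{n+1},\varrho i^n)$. The vectors $u_0$ and $w_0$ have the same first coordinate

$$U=(1+a)(1-\cos\theta)-i(1-a)\sin\theta=|U|e^{-i\psi}.$$

Here $\tan\psi=\frac{1-a}{1+a}\cot\frac\theta2$, and $\cos\theta<a<1$ gives $0<\psi<\theta/2$. Put

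$$h(k)=\langle U,1-z^{-k}\rangle=|U|\big(\cos\psi-\cos(k\theta-\psi)\big).$$

Comparing angles, we see that

$$0=h(0)<h(1)<h(-1)<h(k)\qquad\text{for }k\not\equiv0,\pm1\pmod K.$$

Also $h(-1)=|z-1|^2(1-a\cos\theta)$.

Write $[c_0,c_1,c_2,c_3]_k$ for $c_{k\bmod4}$, and set $m=2\varrho^2$. The second coordinates of $w_0$ and $u_0$ are $a\varrho(1+i)$ and $\varrho(a(1+i)+1-i)$. Therefore

$$\begin{aligned}S_{xx}(k)&=h(k)+m[0,a,a,0]_k,\\S_{xp}(k)&=h(k-1)+m[0,a,a,0]_k,\\S_{px}(k)&=h(k)-h(-1)+m[0,a,1+a,1]_k,\\S_{pp}(k)&=h(k-1)-h(-1)+m[0,a,1+a,1]_k.\end{aligned}$$

If $am>h(-1)$, each function has its unique minimum at $k=0$, so (4.3) applies. Condition C3 reads $m<\mu^2|z-1|^2$. By (4.7), some $m$ satisfies both inequalities. □

We now treat both inertial terms.

**Theorem 4.3** *Let $0\le\alpha_2\le1/2$ and $0<c<(1-\alpha_2)^2/2$, or let $\alpha_2=1/2$ and $0<c<1/4$. There is $\delta_0>0$ such that, whenever $\mu\in(0,1)$ and*

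$$0<1-\alpha_1-\alpha_2\le\min\{\delta_0,c\mu^2\},$$

*Condition C holds for suitable $K,\varrho,\sigma$, and so do the conclusions of Lemma 4.1.*

*Proof* Fix $D,M>0$ and $\sigma\ge0$, to be chosen below. As $\delta\to0$, choose $K\in4\mathbb N$ with $\delta/\theta^2\to D$, and set $2\varrho^2=M\theta^4$. Put $r=(1+b)/2+\sigma$. The first coordinates of $u_0$, $w_0$ and $p_0$ are, respectively,

$$U=(1+\alpha)(1-\cos\theta)-i\delta\sin\theta,\qquad U+\sigma\theta^2,\qquad1+i\beta\theta-r\theta^2+O(\theta^3).$$

Note that $\operatorname{Re}U/\theta^2\to1$ and $\operatorname{Im}U/\theta^3\to-D$. The second coordinates are

$$\varrho(1+\alpha-i\delta),\qquad\alpha\varrho(1+i),\qquad\varrho(\beta-ib).$$

Thus, for each fixed integer $k$, the four quantities $\theta^{-4}S(k)$ tend to

$$\begin{aligned}\bar S_{xx}(k)&=(1+\sigma)\tfrac{k^2}2-Dk+M[0,1,1,0]_k,\\\bar S_{xp}(k)&=(1+\sigma)\big(r-\beta k+\tfrac{k^2}2\big)-D(k-\beta)+M[b,1,\beta,0]_k,\\\bar S_{px}(k)&=-r+\tfrac{k^2}2-D(k+\beta)+M[-b,\beta,1+\beta,\beta]_k,\\\bar S_{pp}(k)&=\tfrac{k^2}2-(\beta+D)k+M[0,1,2\beta,\beta-b]_k.\end{aligned}\tag{4.8}$$

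Large values of $|k|\le K/2$ do not affect the minima. Indeed, each first-coordinate contribution has the form

$$\langle W,Z-Z'z^{-k}\rangle=\langle W,Z-Z'\rangle+\operatorname{Re}(\overline WZ')(1-\cos k\theta)-\operatorname{Im}(\overline WZ')\sin k\theta.$$

For small $\theta$ we have $\langle W,Z-Z'\rangle=O(\theta^4)$, $\operatorname{Re}(\overline WZ')\ge\theta^2/2$ and $\operatorname{Im}(\overline WZ')=O(\theta^3)$. The second coordinate contributes $O(\theta^4)$. Hence

$$\theta^{-4}S(k)\ge k^2/\pi^2-O(1+|k|)\qquad\text{uniformly for }|k|\le K/2.$$

It is therefore enough to check strict inequalities for the limits (4.8) on $\mathbb Z$. Moreover,

$$\frac{\|e_0\|^2}{\|x_0-p_0\|^2}=(1+o(1))\,\frac{M+\sigma^2}{\beta^2D}\,\delta.$$

So C3 holds for all sufficiently small $\delta\le c\mu^2$, provided that

$$c<\frac{\beta^2D}{M+\sigma^2}.\tag{4.9}$$

*Case 1: $c<\beta^2/2$.* Take $\sigma=0$, $M=1$ and $c/\beta^2<D<1/2$, so that (4.9) holds. For $k\ne0$, both $\bar S_{xx}(k)$ and $\bar S_{px}(k)-\bar S_{px}(0)$ are at least $k(k/2-D)>0$. Next,

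$$\bar S_{xp}(k)-\bar S_{xp}(0)=k\big(\tfrac k2-\beta-D\big)+[0,\beta,\beta-b,-b]_k.$$

This equals $\frac12-D$ for $k=1$ and $1-2D$ for $k=2$. The first term on the right exceeds $3b$ for $k\ge3$ and exceeds $1$ for $k\le-1$, while the second is at least $-b$. So the difference is positive for every $k\ne0$. Finally,

$$\bar S_{pp}(k)=\bar S_{xp}(k)-\bar S_{xp}(0)+[0,b,1,\beta]_k>0\qquad(k\ne0).$$

Now (4.3) gives C1 and C2 for small $\delta$.

*Case 2: $b=1/2$ and $c<1/4$.* Take

$$\sigma=\varepsilon^2,\qquad M=\varepsilon^3,\qquad D=(1-\varepsilon)\varepsilon^3.$$

Then $D/(M+\sigma^2)=(1-\varepsilon)/(1+\varepsilon)$, so (4.9) holds for small $\varepsilon>0$. Since $D<1/2$, we have $\bar S_{xx}(k)>0$ for $k\ne0$ and $\bar S_{pp}(k)>0$ for $k\ne0,1$. Also $\bar S_{pp}(1)=M-D>0$. Lastly,

$$\min\bar S_{xp}+\min\bar S_{px}=(1+\sigma)r-r+O(\varepsilon^3)=r\varepsilon^2+O(\varepsilon^3),$$

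which is positive for small $\varepsilon$. With such an $\varepsilon$ fixed, C1 and C2 hold for small $\delta$. □

Theorems 3.1, 3.3 and 4.3 together give the main result.

**Corollary 4.4** *Let $0\le\alpha_2\le1/2$. Then $\delta^*(\alpha_2,\mu)>0$ for all $\mu\in(0,1)$, and (1.4) holds. Moreover, as $\mu\to0$,*

$$\big(\tfrac12-o(1)\big)\mu^2\le\delta^*(0,\mu)\le(1+o(1))\mu^2,\qquad\delta^*\big(\tfrac12,\mu\big)=\big(\tfrac14+o(1)\big)\mu^2.$$

**Remark 4.5** The restriction $\alpha_2\le1/2$ cannot be dropped. Let $1/2<b<1$ and evaluate the four functions at $\delta=\varrho=\sigma=0$. Then (4.8) holds with $D=M=0$ as $K\to\infty$. Since $\beta<1/2$, all four limits have their unique minimum at $k=0$. Fix a large $K$. The strict inequalities persist for small $\delta>0$, and C3 holds for every $\mu$ because $e_0=0$. Hence $\inf_\mu\delta^*(\alpha_2,\mu)>0$. This is the single-polygon obstruction of [9–11].

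**Remark 4.6** The loss depends on evaluating $\nabla f$ at $x_n$. Let $b=0$, and replace $x_n$ by $y_n=x_n+ad_n$ in each $\nabla f(x_n)$ and in the numerator of (1.3). Then (2.1) and (2.4) remain valid, and $y_n-p_n=u_n+e_n$. For $\mu<1/5$ we eventually have $\|e_n\|\le\|u_n\|/4$, so (3.4) gives

$$\Delta_n\le\tfrac12\big(a^2\|d_n\|^2-\|d_{n+1}\|^2\big)+\tfrac18\big(\|u_{n-1}\|^2-\|u_n\|^2\big).$$

Since $q_n=d_{n+1}-e_n$, the proof of Lemma 2.3 yields convergence of this variant for every $\alpha_1<1$.

## 5 Applications

Two of the models considered in [7] behave differently from each other.

### 5.1 Split Feasibility Problem

The task is to find $x\in C$ with $Tx\in Q$, where $C,Q$ are closed convex sets and $T$ is a bounded linear operator. When a solution exists, this is (OP) with $f=\frac12\operatorname{dist}(T\cdot,Q)^2$ and $g$ the indicator function of $C$.

**Theorem 5.1** *Under Condition C, for every $\lambda_0=\gamma>0$, there is a consistent split feasibility problem in $\mathbb R^5$ on which (1.1) has a nonconstant periodic orbit with either stepsize rule. Here $C$ is a hyperplane, $Q$ is a polyhedron and $T$ is a multiple of the identity. Hence Corollary 4.4 remains true if admissibility is defined using only consistent split feasibility problems.*

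*Proof* Take the data from the proof of Lemma 4.1(i), and put $\hat v_j=v_j-(0,\phi/\tau)$. Since $\phi_j$ is $\phi/\tau$ times the last coordinate of $y_j$, relation (4.5) becomes

$$\langle\hat v_j,y_m-y_j\rangle<0\qquad(m\ne j).$$

The points $(p_n,0)$ have mean zero, so also $\langle\hat v_j,-y_j\rangle<0$. For small $\varepsilon>0$, the polyhedron

$$Q_0=\{y:\ \langle\hat v_j,\,y-y_j+\varepsilon\hat v_j\rangle\le0\ \text{ for all }j\}$$

therefore contains the origin and all the points $y_j-\varepsilon\hat v_j$. It follows that $P_{Q_0}y_j=y_j-\varepsilon\hat v_j$.

Set $T=(\lambda_0\varepsilon)^{-1/2}I$, $Q=TQ_0$ and $C=\mathbb R^4\times\{0\}$. Then $0$ is a solution and $\lambda_0\nabla f(y_j)=\hat v_j$. The common shift from $v_j$ to $\hat v_j$ is removed by $P_C$ and cancels in differences of gradients. So the orbit and the stepsizes are those of Lemma 4.1(i). □

### 5.2 Regularized Least Squares

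The next result covers the LASSO problem.

**Theorem 5.2** *Suppose that $f$ is a convex quadratic function and $\alpha_2=0$. Then (1.1) with (1.3) converges weakly to a minimizer for all $\alpha_1\in[0,1)$ and $\mu\in(0,1)$.*

*Proof* Put $H_n=\lambda_n\nabla^2f$. These operators converge in norm to a positive semidefinite operator $H$, and $e_n=-H_nq_n$. Replacing $H_n$ and $H_{n-1}$ by $H$ in (2.4) gives

$$\Delta_n\le W_n+o(1)\big(\|q_n\|^2+\|q_{n-1}\|^2\big),$$

where

$$W_n=\big\langle(I-H)(aq_{n-1}-q_n)-\tfrac12H(q_n-Hq_{n-1}),\ q_n-Hq_{n-1}\big\rangle.$$

Set $V_n=(1-a/2)\langle(I-H)q_n,q_n\rangle$. Expanding both sides verifies the identity

$$\begin{aligned}W_n={}&V_{n-1}-V_n-\tfrac12\big\langle(aI+\delta H)(q_n-q_{n-1}),\,q_n-q_{n-1}\big\rangle\\&-\big\langle(\delta I+\tfrac12H)(I-H)q_{n-1},\,(I-H)q_{n-1}\big\rangle.\end{aligned}$$

Fix $\mu'\in(\mu,1)$. By (2.2) and $H_n\to H$, we have $\|Hq_n\|\le\mu'\|q_n\|$ for large $n$. Put $\varepsilon=\delta(1-\mu')^2/3$ and $V_n'=V_n-\varepsilon\|q_n\|^2$. Then, for large $n$, we have $V_n'\ge0$ and

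$$\begin{aligned}\Delta_n&\le V_{n-1}-V_n-3\varepsilon\|q_{n-1}\|^2+\varepsilon\big(\|q_n\|^2+\|q_{n-1}\|^2\big)\\&=V_{n-1}'-V_n'-\varepsilon\|q_{n-1}\|^2.\end{aligned}$$

Since $\|d_n\|\le2\|q_{n-1}\|$ for large $n$, Lemma 2.3 applies. □

## 6 Numerical Illustration

Take $\alpha_2=0$ and $\mu=1/2$, the tolerance used in the experiments of [7]. Table 1 evaluates the formulas above; no simulation is involved.

**Table 1** Ranges of $\alpha_1\in[0,1)$ for $\alpha_2=0$ and $\mu=1/2$

| Stepsize and problem | Range | Conclusion | Source |
|---|---|---|---|
| Rule (1.3), any (OP) | $\alpha_1<0.05$ | converges | Condition B in [7] |
| Rule (1.3), any (OP) | $\alpha_1\le0.53$ | converges | Theorem 3.1 |
| Rule (1.3) or linesearch | $\alpha_1\ge0.897$ | can cycle with period 12 | Theorem 4.2 |
| $\lambda=\mu/L$, any (OP) | all | converges | Theorem 3.4 |
| Rule (1.3), quadratic $f$ | all | converges | Theorem 5.2 |

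For $\alpha_1=0.9$, a cycle is obtained from (4.1) with $K=12$, $\sigma=0$ and $2\varrho^2=0.248\,(2-\sqrt3)$. Indeed, $0.9>\cos(\pi/6)$ and $|z-1|^2=2-\sqrt3$, and the two inequalities at the end of the proof of Theorem 4.2 reduce to

$$\frac1{0.9}-\frac{\sqrt3}2=0.24508\ldots<0.248<0.25=\mu^2.$$
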